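\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm{\zeta}}
\def\bn{\bm{n}}
\def\O{\Omega}
\def\eps{\varepsilon}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\bA{\mathbb{A}}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[Order barriers in convection-dominated optimal control]{Order barriers for the interior error of Galerkin discretizations of an optimal control problem with a convection-dominated state equation}
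\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error away from boundary layers for a distributed optimal control problem with diffusion parameter $\eps$. The coefficients are smooth, the regularization parameter is fixed, and the target and source are smooth and supported in a tube of streamlines that crosses the domain. For every Petrov--Galerkin discretization that retains the $L_2$ cost, we express one interior average of the error as the squared $L_2$ norm of an exact layer minus that of its numerical counterpart. It follows that no such method that is affine in $\eps$, with a diffusion part of norm $O(h^{-2})$, has interior error $o(h^2|\log h|^{-2})$ uniformly in $\eps\le h$ for all these data. For interior averages the exponent $2$ is best possible. For the upwind discontinuous Galerkin method we find the leading error term. On streamlines that meet a layer, its uniform interior order is exactly one for every degree $l\ge1$. A method with unrestricted dependence on $\eps$ can reach order $l+1$, but for suitable data and $h^{l+1}\ll\eps\ll h$ its global $L_2$ error must then be asymptotically $\sqrt2$ times the best approximation error.
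\end{abstract}

\maketitle

\section{Introduction}

Let $\O$ be a bounded convex polygon in the plane, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\O)$. Given $\beta>0$, a target $y_d$ and a source $u_s$, the problem studied here is to minimize
\begin{equation}\label{eq:cost}
\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2
\end{equation}
over the pairs $(y,u)\in H^1_0(\O)\times L_2(\O)$ that satisfy
\begin{equation}\label{eq:state}
a(y,v):=\eps(\nabla y,\nabla v)+(\bz\cdot\nabla y+\gamma y,v)=(u+u_s,v)\quad\forall v\in H^1_0(\O).
\end{equation}
Here $0<\eps\le1$, the coefficients $\bz$ and $\gamma$ are smooth on $\overline\O$, and $\gamma-\frac12\nabla\cdot\bz\ge0$.

The optimal control is $-\bar p/\beta$, where $\bar p$ is the adjoint state. Following Liu and Simoncini \cite{LS}, we eliminate the control and write the adjoint state and the optimal state as $\beta^{1/4}p$ and $\beta^{-1/4}y$. With $\lambda=\beta^{-1/2}$, $g=\beta^{1/4}u_s$ and $f=-\beta^{-1/4}y_d$, this gives
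\begin{equation}\label{eq:sys}
\begin{aligned}
a(y,z)+\lambda(p,z)&=(g,z)&&\forall z\in H^1_0(\O),\\
a(q,p)-\lambda(y,q)&=(f,q)&&\forall q\in H^1_0(\O).
\end{aligned}
\end{equation}
Up to a scaling of the data, this is the general problem \cite[(2.9)]{LS}.

\subsection{Pollution of the interior error by boundary layers}

For small $\eps$, the state has a layer at the outflow boundary and the adjoint state has one at the inflow boundary. Each layer is a source for the other equation, which transports it back into the domain. Heinkenschloss and Leykekhman \cite{HL} showed that this mechanism generally limits the SUPG method to first order in the interior. In \cite{LH} they proved that the upwind symmetric interior penalty discontinuous Galerkin (DG) method has optimal interior order when $\eps$ is small enough in terms of the mesh size $h$. The reason is that its numerical layer weakens as $\eps$ decreases.

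Liu and Simoncini \cite{LS} analyzed the same DG method. They observed no pollution at $\eps=10^{-9}$ and contrasted this with the first order limit of SUPG. A similar conclusion was recently drawn for a dual-wind DG method \cite{DW}. The global estimate in \cite{LS} has order $h^{l+1/2}$ for degree $l$ and $\eps\le h$, but it involves Sobolev norms that blow up as $\eps\to0$. We ask which interior order holds \emph{uniformly} for $0<\eps\le h$, for this method and for others.

\subsection{Difficulties of proving lower bounds for \eqref{eq:sys}}

Approximation theory gives no obstruction, since the solution is smooth in the region of interest. A computation of the numerical layer applies to only one scheme. To cover all schemes at once, we use just the algebraic structure shared by the discretizations of \eqref{eq:state} that leave \eqref{eq:cost} unchanged. We call these \emph{Galerkin methods}. Their trial space, test space and bilinear form $a_h$ are arbitrary (Definition~\ref{def:gal}).

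\medskip

Our results concern smooth data supported in a tube of streamlines (Assumption~\ref{as:tube}) and an open set $\O_0$ inside the tube. They fall into three groups.

First, we prove an identity that links an interior average of the error to the $L_2$ norm of a numerical layer (Theorem~\ref{thm:id}). It provides one datum, independent of $\eps$, $h$ and the method, for which the error in $U=(p,y)$ satisfies
\begin{equation}\label{eq:summary}
\sup_{0<\eps\le h}\|U-U_h\|_{L_2(\O_0)}\gtrsim
\begin{cases}
h^2|\log h|^{-2}&\text{if }a_h=a_h^0+\eps a_h^1\text{ and }\|a_h^1\|\lesssim h^{-2},\\
h&\text{if $y_h=0$ is imposed strongly on }\partial\O.
\end{cases}
\end{equation}
In the first case the spaces are independent of $\eps$, and no consistency, coercivity or locality is assumed. In the second case the discrete states are piecewise polynomials of fixed degree on a quasi-uniform mesh, and the test space is arbitrary. For piecewise polynomial methods with $h^{2l+2}\ll\eps\ll h$, we also show that an interior error $o(\eps)$ forces the global error for a companion datum to be asymptotically $\sqrt2$ times the best approximation error.

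Second, we determine the pollution of the DG method. For $h^{2l+1}\ll\eps\ll h$, the interior averages of its error are asymptotic to those of $\eps E$, where $E$ is explicit and does not depend on the mesh, the degree or the penalty parameter. If a streamline through $\O_0$ meets a layer, the uniform order in $L_2(\O_0)$ is exactly one. This is compatible with \cite{LH}, and it shows that a smallness condition on $\eps$ there is necessary.

Third, we construct two methods on uniformly refined meshes. One is affine in $\eps$ and has uniform order $2-\alpha$ for interior averages, where $\alpha>0$ is arbitrary. The other is not affine and has uniform order $l+1$ in $L_2(\O_0)$. Both serve to test the lower bounds and are not proposed as algorithms.

Section~\ref{sec:cont} describes the layers of the exact solution, and Section~\ref{sec:disc} introduces the discrete problems. The three groups of results are proved in Sections~\ref{sec:lower}, \ref{sec:dg} and \ref{sec:sharp}. Section~\ref{sec:concl} discusses their scope.

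We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ with $C$ independent of $\eps$ and $h$, and $A\approx B$ if the reverse bound holds as well. Constants may depend on the geometry, $\bz$, $\gamma$, $\beta$, the data, the degree, the penalty parameter and the mesh regularity. The mesh size is always taken sufficiently small.

\section{Continuous Problem}\label{sec:cont}

For $U=(p,y)$, $V=(z,q)$ and $F=(g,f)$, the system \eqref{eq:sys} reads $\cB(U,V)=(F,V)$, where
\begin{equation}\label{eq:B}
\cB(U,V)=a(y,z)+a(q,p)+\lambda(p,z)-\lambda(y,q).
\end{equation}
The choice $V=(y,p)$ and the Lax--Milgram lemma give a unique solution $U=\cS F$. The form $\cB$ is symmetric, and
\begin{equation}\label{eq:J}
\cB(U,JU)=\lambda\|U\|^2,\qquad\text{where }J(p,y)=(p,-y).
\end{equation}
Hence $\cS$ is self-adjoint on $L_2(\O)^2$ and $\|\cS\|\le\lambda^{-1}$.

\begin{assumption}\label{as:tube}
There are closed sides $\Gamma_-$ and $\Gamma_+$ of $\O$, with outward normals $\bn_\pm$, such that $b:=\pm\bz\cdot\bn_\pm>0$ on $\Gamma_\pm$. The streamlines that start from a closed segment $I_-$ in the interior of $\Gamma_-$ stay in $\O$ until they reach $\Gamma_+$, and their endpoints form a segment $I_+$ in the interior of $\Gamma_+$.
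\end{assumption}

This assumption is in force throughout. It holds for both convection fields in the experiments of \cite{LS}. Let $\Sigma$ be the union of these streamlines. Let $\cD$ consist of the functions in $C^\infty(\overline\O)$ that vanish outside $\Sigma$ and near its two bounding streamlines. We fix a nonempty open set $\O_0$ whose closure lies in the interior of $\Sigma$, and we put
\[
\langle v,w\rangle_\pm=\int_{\Gamma_\pm}\frac{vw}{2b}.
\]

\subsection{The reduced problem}

Let $Lv=\bz\cdot\nabla v+\gamma v$ and $L^*v=-\nabla\cdot(\bz v)+\gamma v$. The reduced equations are
\begin{equation}\label{eq:red}
Ly+\lambda p=g,\qquad L^*p-\lambda y=f.
\end{equation}

\begin{lemma}\label{lem:red}
Let $F\in\cD^2$, and prescribe $y|_{\Gamma_-}$ and $p|_{\Gamma_+}$ as traces of functions in $\cD$. Then \eqref{eq:red} has a unique solution in $\cD^2$.
\end{lemma}

\begin{proof}
On each streamline, \eqref{eq:red} is a linear two-point boundary value problem. For zero data, $\bz\cdot\nabla(yp)+(\nabla\cdot\bz)yp=-\lambda(p^2+y^2)$. After multiplication by a positive integrating factor, $yp$ is therefore nonincreasing. It vanishes at both ends, so $p=y=0$. Each of these problems is thus uniquely solvable, and the solution depends smoothly on the streamline.
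\end{proof}

We write $U_0=(p_0,y_0)$ for the solution with $y_0|_{\Gamma_-}=0$ and $p_0|_{\Gamma_+}=0$. Errors will be averaged against functions $\Phi\in C_0^\infty(\O_0)^2$. A star on a solution means that its datum is $\Phi$. For example, $U^*=\cS\Phi$, and $U_0^*=(p_0^*,y_0^*)$ is the corresponding reduced solution.

If $E=(p_E,y_E)\in\cD^2$ solves \eqref{eq:red} with $f=g=0$, integration by parts gives
\begin{equation}\label{eq:green}
(\Phi,E)=\int_{\Gamma_+}b\,y_0^*p_E+\int_{\Gamma_-}b\,p_0^*y_E.
\end{equation}
In particular, there is $\Phi\in C_0^\infty(\O_0)^2$ with
\begin{equation}\label{eq:probe}
y_0^*\not\equiv0\quad\text{on }\Gamma_+.
\end{equation}
To see this, take $y_E=0$ on $\Gamma_-$ and $p_E\ne0$ at the end of a streamline through $\O_0$. Then $E$ has no zero on that streamline. Choose $\Phi=\chi E$ with a cutoff $\chi\ge0$ for which $(\Phi,E)>0$.

\subsection{The boundary layers}

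Let $d_\pm$ be the distance to the line containing $\Gamma_\pm$, and let $t$ be the coordinate along that line. Let $\cX_\pm$ be the space of finite sums $\sum_ic_i(t)s^ie^{-b(t)s}$, where the $c_i$ are smooth and supported in the interior of $I_\pm$. We regard them as functions on $\O$ by setting $s=d_\pm/\eps$. The next lemma is a standard boundary layer expansion; see Roos and Reibiger \cite{RR} for the one-dimensional system.

\begin{lemma}\label{lem:exp}
For $F\in\cD^2$ there are $U_j=(p_j,y_j)\in\cD^2$ and $\Lambda_j^\pm\in\cX_\pm^2$ such that
\begin{equation}\label{eq:exp}
\Big\|U-\sum_{j=0}^N\eps^j(U_j+\Lambda_j^++\Lambda_j^-)\Big\|\lesssim\eps^{N+1}
\end{equation}
for each fixed $N$. The degree of $\Lambda_j^\pm$ in $s$ is bounded in terms of $j$, and
\[
\Lambda_0^+=(0,-y_0|_{\Gamma_+}e^{-bs}),\qquad\Lambda_0^-=(-p_0|_{\Gamma_-}e^{-bs},0).
\]
The term $U_1$ solves \eqref{eq:red} with datum $(\Delta y_0,\Delta p_0)$ and
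\begin{equation}\label{eq:U1}
p_1=-\frac{\lambda y_0}{2b^2}\ \text{ on }\Gamma_+,\qquad y_1=\frac{\lambda p_0}{2b^2}\ \text{ on }\Gamma_-.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge1$ we require $U_j$ to solve \eqref{eq:red} with datum $(\Delta y_{j-1},\Delta p_{j-1})$. Write $\Lambda_j^+=(r_j,v_j)$. Taylor expansion of the coefficients in $d_+=\eps s$ leads to equations
\[
-(\partial_s^2+b\partial_s)v_j=\varphi_j,\qquad-(\partial_s^2-b\partial_s)r_j=\psi_j,
\]
where $\varphi_j,\psi_j\in\cX_+$ are determined by the $\Lambda_i^+$ with $i<j$, and $\varphi_0=\psi_0=0$. The second operator is a bijection of $\cX_+$. The first is onto, and its kernel consists of the functions $c(t)e^{-bs}$.

At step $j$ we first find $r_j$ and its analogue at $\Gamma_-$. We then find $U_j$ from Lemma~\ref{lem:red}, with $p_j=-r_j|_{s=0}$ on $\Gamma_+$ and the analogous condition for $y_j$ on $\Gamma_-$. Finally we fix $v_j$ by $v_j|_{s=0}=-y_j$, and likewise at $\Gamma_-$. This gives $r_0=0$, $v_0=-y_0e^{-bs}$ and $\psi_1=\lambda v_0$, so $r_1=\lambda y_0e^{-bs}/(2b^2)$. At $\Gamma_-$ the roles of $p$ and $y$ are exchanged and $\lambda$ changes sign. Thus \eqref{eq:U1} holds.

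Multiply the layer terms by fixed cutoffs in $d_\pm$, which changes them by exponentially small amounts. The sum up to order $N+1$ then vanishes on $\partial\O$ and has residual $O(\eps^{N+1})$ in $L_2(\O)^2$. Now \eqref{eq:exp} follows from $\|\cS\|\le\lambda^{-1}$.
\end{proof}

Since $\int_0^\infty e^{-2bd/\eps}\,\mathrm{d}d=\eps/(2b)$, the case $N=0$ with datum $\Phi$ yields
\begin{equation}\label{eq:energy}
\|U^*-U_0^*\|=(m\eps)^{1/2}+O(\eps),\qquad m:=\langle y_0^*,y_0^*\rangle_++\langle p_0^*,p_0^*\rangle_-.
\end{equation}
Under \eqref{eq:probe} we have $m>0$.

\section{Discrete Problem}\label{sec:disc}

\subsection{Galerkin methods}

\begin{definition}\label{def:gal}
A \emph{Galerkin method} consists of finite-dimensional spaces $Y_h,P_h\subset L_2(\O)$ and a bilinear form $a_h$ on $Y_h\times P_h$. They may depend on $\eps$ and $\beta$, but not on $F$. With $\cB_h$ obtained from \eqref{eq:B} by replacing $a$ with $a_h$, the discrete solution $U_h=\cS_hF\in P_h\times Y_h$ is defined by
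\begin{equation}\label{eq:disc}
\cB_h(U_h,V)=(F,V)\quad\forall V\in P_h\times Y_h.
\end{equation}
The method is \emph{affine with bound $D$} if $a_h=a_h^0+\eps a_h^1$, where the spaces and both forms are independent of $\eps$, and $|a_h^1(y,z)|\le D\|y\|\|z\|$.
\end{definition}

Equation \eqref{eq:disc} is the optimality system for \eqref{eq:cost} under the discretized state equation, with the control treated as in \cite{Hinze}. Let $\bA_h$ be the operator on $P_h\times Y_h$ that represents $\cB_h$ in the $L_2$ inner product. Symmetry and \eqref{eq:J} hold for $\cB_h$ whatever $a_h$ is. Hence $\bA_h$ is invertible, $\cS_h$ is self-adjoint on $L_2(\O)^2$, and
\begin{equation}\label{eq:stab}
\|\bA_h^{-1}\|\le\lambda^{-1}.
\end{equation}

\subsection{Discontinuous Galerkin methods}

Let $\cT_h$ be a shape regular, quasi-uniform triangulation with edges $\cE_h$ and interior edges $\cE_h^i$. Let $V_h$ be the space of discontinuous piecewise polynomials of degree $l\ge1$, and let $\pi_h$ be the $L_2$ projection onto $V_h$. Jumps $[v]$ and averages $\{v\}$ have their usual meaning, and both equal the trace on $\partial\O$. The DG method of \cite{LH,LS} has $Y_h=P_h=V_h$ and $a_h=\eps a_h^{\rm sip}+a_h^{\rm ar}$, where
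\begin{align*}
a_h^{\rm sip}(w,v)&=\sum_{T\in\cT_h}(\nabla w,\nabla v)_T
+\sum_{e\in\cE_h}\int_e\Big(\frac{\sigma}{h_e}[w][v]-\{\partial_nw\}[v]-\{\partial_nv\}[w]\Big),\\
a_h^{\rm ar}(w,v)&=\sum_{T\in\cT_h}(Lw,v)_T+\sum_{e\in\cE_h^i}\int_e|\bz\cdot\bn|(w^{\rm down}-w^{\rm up})v^{\rm down}
+\int_{\partial\O_{\rm in}}|\bz\cdot\bn|wv.
\end{align*}
Here $\partial\O_{\rm in}=\{x\in\partial\O:\bz\cdot\bn<0\}$. The penalty $\sigma$ is fixed and exceeds the constant $C_{\rm tr}$ in the inequality $\sum_{e\subset\partial T}h_e\|\partial_nv\|_e^2\le C_{\rm tr}\|\nabla v\|_T^2$ for $v\in V_h$.

\begin{remark}
By inverse inequalities, the DG method is affine with bound $O(h^{-2})$. So are local projection and edge stabilization methods \cite{BV,HYZ} on $\cT_h$ with stabilization parameters independent of $\eps$, whether the boundary condition is imposed strongly or by Nitsche's method.
\end{remark}

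\subsection{The properties of the DG forms}

Integration by parts (cf.~\cite{DE}) shows that the transpose of $a_h$ is the DG form with coefficients $-\bz$ and $\gamma-\nabla\cdot\bz$. It also shows that
\begin{equation}\label{eq:arcoer}
a_h^{\rm ar}(v,v)\ge\frac12\sum_{e\in\cE_h}\int_e|\bz\cdot\bn|[v]^2
\end{equation}
for piecewise smooth $v$. For a positive weight $\omega$ we define
\begin{align*}
|v|_\omega^2&=\eps\sum_{T}\|\omega\nabla v\|_T^2+\sum_{e\in\cE_h}\int_e\Big(\frac{\eps}{h_e}+|\bz\cdot\bn|\Big)\omega^2[v]^2,\\
\tn{v}^2&=|v|_1^2+\|v\|^2+h\sum_T\|\bz\cdot\nabla v\|_T^2,
\end{align*}
where $|\cdot|_1$ corresponds to $\omega=1$. The same symbols are used for pairs. For $\eps\le h$ and $v\in V_h$ we have $\tn v\lesssim h^{-1/2}\|v\|$. The next lemma combines the test function of \cite{LS} with the streamline test function of \cite{JP}.

\begin{lemma}\label{lem:infsup}
Let $\eps\le h$. Then
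\begin{equation}\label{eq:infsup}
\tn U\lesssim\sup_{V\in V_h^2\setminus\{0\}}\frac{\cB_h(U,V)}{\tn V}\quad\forall U\in V_h^2.
\end{equation}
If $\eta$ and $\eta'$ are the errors of $\pi_h$ for two pairs bounded in $C^{l+1}(\overline\O)$, then
\begin{equation}\label{eq:approx}
\tn\eta\lesssim h^{l+\frac12},\qquad|\cB_h(\eta,\eta')|\lesssim h^{2l+1},\qquad|\cB_h(\eta,V)|\lesssim h^{l+\frac12}\tn V\quad\forall V\in V_h^2.
\end{equation}
\end{lemma}

\begin{proof}
For $V_1=(p+y,p-y)$ we have
\[
\cB_h(U,V_1)=a_h(p,p)+a_h(y,y)+\lambda\|U\|^2\gtrsim|U|_1^2+\|U\|^2.
\]
Let $\bar\bz$ be the elementwise mean of $\bz$ and put $V_2=h(\bar\bz\cdot\nabla y,-\bar\bz\cdot\nabla p)$. Inverse inequalities give
\[
\cB_h(U,V_2)\ge h^{-1}\|V_2\|^2-C(|U|_1+\|U\|)h^{-1/2}\|V_2\|
\]
and $\tn{V_1}+\tn{V_2}\lesssim\tn U\lesssim|U|_1+\|U\|+h^{-1/2}\|V_2\|$. Testing with $V_1$ plus a small multiple of $V_2$ proves \eqref{eq:infsup}.

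The bounds \eqref{eq:approx} follow from the pointwise estimate $|\eta|+h|\nabla\eta|\lesssim h^{l+1}$, since the edges have total length $O(h^{-1})$. For the last one, write the convection terms with the derivative on $V$.
\end{proof}

\section{Lower Bounds for Galerkin Methods}\label{sec:lower}

In this section we fix $\Phi\in C_0^\infty(\O_0)^2$ satisfying \eqref{eq:probe}, and we set
\begin{equation}\label{eq:datum}
F_\Phi=\lambda^{-1}J\Phi-2U_0^*\in\cD^2,\qquad e_h(\eps)=(\Phi,\cS F_\Phi-\cS_hF_\Phi).
\end{equation}
The datum $F_\Phi$ is independent of $\eps$ and of the method, and
\[
|e_h(\eps)|\lesssim\|\cS F_\Phi-\cS_hF_\Phi\|_{L_2(\O_0)}.
\]
All constants in this section are independent of the method.

\begin{theorem}\label{thm:id}
Every Galerkin method satisfies
\begin{equation}\label{eq:id}
e_h(\eps)=\|U^*-U_0^*\|^2-\|U_h^*-U_0^*\|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:id2}
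e_h(\eps)=m\eps-\|U_h^*-U_0^*\|^2+O(\eps^{3/2}).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:J} for $\cB_h$ and the self-adjointness of $J$ and $\cS_h$,
\[
\lambda\|U_h^*\|^2=(\Phi,JU_h^*)=(\Phi,\cS_hJ\Phi),\qquad(U_h^*,U_0^*)=(\Phi,\cS_hU_0^*).
\]
Hence $\|U_h^*-U_0^*\|^2=(\Phi,\cS_hF_\Phi)+\|U_0^*\|^2$. The same formula holds for the continuous problem, and subtraction gives \eqref{eq:id}. Then \eqref{eq:id2} follows from \eqref{eq:energy}.
\end{proof}

A method is therefore polluted both when it suppresses the layer and when it smears it. To be accurate in the interior, it must make $\|U_h^*-U_0^*\|^2$ close to $m\eps$. For an affine method this squared norm is also defined for negative $\eps$, where $m\eps$ is negative. This is the source of the following barrier.

\begin{theorem}\label{thm:affine}
There is $D_0$ such that every Galerkin method that is affine with bound $D\ge D_0$ satisfies
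\begin{equation}\label{eq:affine}
\sup_{0<\eps\le\lambda/(2D)}|e_h(\eps)|\gtrsim\frac1{D\log^2D}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\eps_*=\lambda/(2D)$ and let $M$ be the supremum in \eqref{eq:affine}. We have $\bA_h=\bA^0+\eps\bA^1$ with $\|\bA^1\|\le D$. The bound \eqref{eq:stab}, applied to $a_h^0$, gives $\|(\bA^0)^{-1}\|\le\lambda^{-1}$. Truncating the Neumann series for $\bA_h^{-1}$, we obtain a polynomial $Z_n(\eps)$ of degree at most $n$, with values in $L_2(\O)^2$, such that
\[
\|U_h^*-Z_n(\eps)\|\le2^{-n}\lambda^{-1}\|\Phi\|\quad\text{for }0\le\eps\le\eps_*.
\]
Consider the real polynomial
\[
R(\eps)=\|Z_n(\eps)-U_0^*\|^2-m\eps,
\]
whose degree is at most $2n$. By \eqref{eq:id2},
\[
\max_{[0,\eps_*]}|R|\le M':=M+C(\eps_*^{3/2}+2^{-n}).
\]

A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded at any real $x$ with $|x|>1$ by the Chebyshev polynomial $\cosh(N\operatorname{arccosh}|x|)$; see \cite{Rivlin}. We use this with $N=2n$ and $|x|=1+2\tau$, where $\tau=(4n)^{-2}$. Since $\operatorname{arccosh}(1+2\tau)\le2\sqrt\tau$, we get
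\[
m\tau\eps_*\le R(-\tau\eps_*)\le M'\cosh1\le2M'.
\]
The first inequality holds because a squared norm is nonnegative. With $n=\lceil2\log_2D\rceil$ it follows that
\[
M\ge\frac{m\lambda}{64Dn^2}-CD^{-3/2},
\]
which proves \eqref{eq:affine} for large $D$.
\end{proof}

Taking $D\approx h^{-2}$ gives the first case of \eqref{eq:summary}. We now turn to piecewise polynomials and allow any dependence on $\eps$.

\begin{theorem}\label{thm:poly}
There is $\delta>0$ such that the following hold for every Galerkin method with $Y_h\subset V_h$.
\begin{enumerate}
\item[(a)] If the functions in $Y_h$ vanish on $\Gamma_+$ and $\eps\le\delta h$, then $|e_h(\eps)|\gtrsim h$.
\item[(b)] If $P_h\subset V_h$ and $\vartheta:=(\eps/h)^{1/2}+h^{l+1}\eps^{-1/2}\le\delta$, then
\begin{equation}\label{eq:sqrt2}
\frac{e_h(\eps)}{m\eps}=2-\kappa^2+O(\vartheta\kappa^2),\qquad\text{where }\kappa=\frac{\|U^*-U_h^*\|}{\|U^*-\pi_hU^*\|}.
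\end{equation}
Hence, as $\vartheta\to0$, we have $e_h(\eps)=o(\eps)$ if and only if $\kappa\to\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Orthogonality, the discrete trace inequality and \eqref{eq:probe} give
\[
\|y_h^*-y_0^*\|^2\ge\|y_h^*-\pi_hy_0^*\|^2\gtrsim h\|\pi_hy_0^*\|_{L_2(\Gamma_+)}^2\gtrsim h.
\]
The claim follows from \eqref{eq:id2}.

(b) Let $\Lambda_0^\pm$ be the leading layer terms of $U^*$. On each element,
\[
\|\pi_h\Lambda_0^\pm\|_T\lesssim h^{-1}\|\Lambda_0^\pm\|_{L_1(T)}\lesssim\eps\exp(-c\min_Td_\pm/h)
\]
for some $c>0$, because $\eps\le h$. Summation gives $\|\pi_h\Lambda_0^\pm\|\lesssim\eps h^{-1/2}$. By \eqref{eq:exp} with $N=0$, the pair $Z=\pi_hU^*$ therefore satisfies
\begin{equation}\label{eq:Z}
\|Z-U_0^*\|\lesssim\eps h^{-1/2}+h^{l+1}=\vartheta\eps^{1/2}.
\end{equation}
By \eqref{eq:energy}, $\|U^*-Z\|^2=m\eps(1+O(\vartheta))$. By orthogonality, $\|U_h^*-Z\|^2=(\kappa^2-1)\|U^*-Z\|^2$. Finally, \eqref{eq:id} can be written as
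\[
e_h(\eps)=\|U^*-Z\|^2-\|U_h^*-Z\|^2+2(U^*-U_h^*,Z-U_0^*).
\]
The last term is $O(\kappa\vartheta\eps)$. Since $\kappa\ge1$, we obtain \eqref{eq:sqrt2}.
\end{proof}

\section{Interior Error Analysis of DG Methods}\label{sec:dg}

In this section $a_h$ is the DG form, $\eps\le h$ and $F\in\cD^2$. We first isolate the numerical layer. The fact that it weakens with $\eps$, and the use of this fact for interior upper bounds, are due to \cite{LH}. The weighted estimates follow \cite{JNP,Guzman}. We give the proofs because the leading error term requires a precise decomposition.

\subsection{The numerical layer}

Fix $d_0>0$ such that $\pm\bz\cdot\bn_\pm\gtrsim1$ wherever $d_\pm\le d_0$. Let $\mu_\pm=h^{-1}$ on the elements that meet $\{d_\pm\ge d_0\}$, and let $\mu_\pm=0$ elsewhere. Define
\[
\omega_\pm=e^{d_\pm/(Kh)},\qquad N_\pm(\phi,v)=\eps\sum_{e\subset\Gamma_\pm}\int_e\phi\Big(\frac\sigma{h_e}v-\partial_nv\Big).
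\]

\begin{lemma}\label{lem:weight}
For a sufficiently large fixed $K$ and all $v\in V_h$,
\begin{align}
a_h(v,\pi_h(\omega_+^2v))+(\mu_+v,\pi_h(\omega_+^2v))&\gtrsim h^{-1}\|\omega_+v\|^2,\label{eq:w1}\\
\|\omega_+^{-1}v\|&\lesssim h^{1/2}\tn v,\label{eq:w2}\\
|N_+(\phi,v)|&\lesssim\eps h^{-3/2}\|\phi\|_{L_2(\Gamma_+)}\|\omega_+^{-1}v\|.\label{eq:w3}
\end{align}
The same estimates hold at $\Gamma_-$, with $a_h$ replaced by its transpose.
\end{lemma}

\begin{proof}
By reversing the flow, it suffices to treat $\Gamma_+$. Write $\omega=\omega_+$ and $X=h^{-1/2}\|\omega v\|$. Until $K$ is fixed, constants are independent of $K\ge1$. The weight varies by a factor of at most $e^{1/K}$ on each element. Subtracting a constant from $\omega^2$, we see that $r=\pi_h(\omega^2v)-\omega^2v$ satisfies
\begin{equation}\label{eq:super}
\big\||r|+h|\nabla r|+h|v\nabla\omega^2|\big\|_{L_\infty(T)}\lesssim K^{-1}\|\omega^2v\|_{L_\infty(T)}.
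\end{equation}
Since $\nabla d_+=-\bn_+$,
\[
a_h^{\rm ar}(v,\omega^2v)=a_h^{\rm ar}(\omega v,\omega v)+\frac1{Kh}\int_\O(\bz\cdot\bn_+)\omega^2v^2.
\]
Apart from the terms containing $\nabla\omega^2$, the quantity $a_h^{\rm sip}(v,\omega^2v)$ is the interior penalty form with weight $\omega^2$ in every integral. This weighted form is coercive for large $K$, because $\sigma>C_{\rm tr}$.

By \eqref{eq:super} and $\eps\le h$, the diffusion terms containing $\nabla\omega^2$ or $r$, and the upwind terms containing $r$, are $O(K^{-1}|v|_\omega X)$. Since $r$ is orthogonal to $\bar\bz\cdot\nabla v$, we also have $\sum_T(Lv,r)_T=O(K^{-1}hX^2)$. Moreover, $(\mu_+v,r)=0$, and $\mu_++\bz\cdot\bn_+/(Kh)\gtrsim1/(Kh)$ for large $K$. In view of \eqref{eq:arcoer}, the left side of \eqref{eq:w1} is at least
\[
c|v|_\omega^2+\frac cKX^2-\frac CK\big(|v|_\omega X+hX^2\big).
\]
This proves \eqref{eq:w1} for large $K$ and small $h$. We now fix $K$.

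For \eqref{eq:w2}, put $X'=h^{-1/2}\|\omega^{-1}v\|$ and integrate
\[
\nabla\cdot(\bz\omega^{-2}v^2)=\Big(\frac{2\bz\cdot\bn_+}{Kh}+\nabla\cdot\bz\Big)\omega^{-2}v^2+2\omega^{-2}v\,\bz\cdot\nabla v
\]
over all elements. The edge terms and the last term are $O(\tn vX')$. On $\{d_+\ge d_0\}$ we have $h^{-1}\omega^{-2}\lesssim1$. Thus $X'^2\lesssim\|v\|^2+\tn vX'$, which gives \eqref{eq:w2}. Finally, \eqref{eq:w3} follows from inverse inequalities, since $\omega\approx1$ on the elements touching $\Gamma_+$.
\end{proof}

Let $\hat U=(\hat p,\hat y)=U_0+\eps U_1$. For piecewise smooth $V=(z,q)$, integration by parts and Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:cons}
\cB_h(\hat U,V)=(F,V)+\rho(V)+O(\eps^2\|V\|),
\end{equation}
where
\begin{align*}
\rho(V)&=N_+(\hat y,z)+N_-(\hat p,q)+\rho_1(V),\\
\rho_1(V)&=N_-(\hat y,z)+N_+(\hat p,q)+\int_{\Gamma_-}b\hat yz+\int_{\Gamma_+}b\hat pq.
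\end{align*}
We have $\hat y=O(\eps)$ on $\Gamma_-$ and $\hat p=O(\eps)$ on $\Gamma_+$. Hence \eqref{eq:w2} and \eqref{eq:w3} imply
\begin{equation}\label{eq:rho}
|\rho_1(V)|\lesssim\eps\tn V,\qquad|\rho(V)|\lesssim\eps h^{-1}\tn V\quad\forall V\in V_h^2.
\end{equation}

\begin{lemma}\label{lem:dec}
We have $\hat U-U_h=\eta+W+R$, where $\eta=\hat U-\pi_h\hat U$, and where $W=(w_-,w_+)$ and $R$ belong to $V_h^2$ and satisfy
\begin{equation}\label{eq:dec}
\|\omega_\pm w_\pm\|\lesssim\eps h^{-1/2},\qquad\tn W\lesssim\eps h^{-1},\qquad\tn R\lesssim\eps+h^{l+1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Define $w_\pm\in V_h$ by
\[
a_h(w_+,z)+(\mu_+w_+,z)=N_+(\hat y,z),\qquad a_h(q,w_-)+(\mu_-w_-,q)=N_-(\hat p,q)
\]
for all $z,q\in V_h$. Existence and the first bound follow from \eqref{eq:w1} and \eqref{eq:w3}. The second bound is then an inverse inequality. By \eqref{eq:cons}, the remainder $R=\pi_h\hat U-U_h-W$ satisfies
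\begin{align*}
\cB_h(R,V)={}&\rho_1(V)-\cB_h(\eta,V)+(\mu_+w_+,z)+(\mu_-w_-,q)\\
&-\lambda(w_-,z)+\lambda(w_+,q)+O(\eps^2\|V\|)\quad\forall V\in V_h^2.
\end{align*}
Here $\|\mu_\pm w_\pm\|\lesssim\eps$, because $\omega_\pm$ is exponentially large where $\mu_\pm\ne0$. By \eqref{eq:w2},
\[
|(w_+,q)|\le\|\omega_+w_+\|\|\omega_+^{-1}q\|\lesssim\eps\tn q,
\]
and similarly for $(w_-,z)$. The bound for $R$ follows from \eqref{eq:rho} and Lemma~\ref{lem:infsup}.
\end{proof}

\subsection{The leading error term}

Let $E=(p_E,y_E)\in\cD^2$ solve \eqref{eq:red} with $f=g=0$ and
\begin{equation}\label{eq:E}
p_E=\frac{\lambda y_0}{2b^2}\ \text{ on }\Gamma_+,\qquad y_E=-\frac{\lambda p_0}{2b^2}\ \text{ on }\Gamma_-.
\end{equation}
By \eqref{eq:green},
\begin{equation}\label{eq:G}
(\Phi,E)=\cG(U_0,U_0^*),\qquad\text{where }\cG(U,V)=\lambda\langle y,q\rangle_+-\lambda\langle p,z\rangle_-.
\end{equation}

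\begin{theorem}\label{thm:dg}
Let $F\in\cD^2$, $\Phi\in C_0^\infty(\O_0)^2$ and $\eps\le h$. The DG solution satisfies
\begin{align}
\|U-U_h\|_{L_2(\O_0)}&\lesssim\eps+h^{l+1/2},\label{eq:upper}\\
|(\Phi,U-U_h-\eps E)|&\lesssim\eps^2h^{-1}+\eps h^{l-1/2}+h^{2l+1}.\label{eq:lead}
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:exp} gives $\|U-\hat U\|_{L_2(\O_0)}\lesssim\eps^2$. The weights $\omega_\pm$ are exponentially large on $\O_0$, so \eqref{eq:upper} follows from Lemma~\ref{lem:dec}.

Put $\Theta=\hat U-U_h$. We apply \eqref{eq:cons} for the datum $\Phi$ with $V=\Theta$, and for the datum $F$ with $V=\pi_h\hat U^*$. By the symmetry of $\cB_h$,
\begin{equation}\label{eq:dual}
(\Phi,\Theta)=\rho(\hat U^*)+\cB_h(\Theta,\eta^*)-\rho(\eta^*)-\rho^*(\Theta)+O(\eps^2).
\end{equation}
From \eqref{eq:approx} and \eqref{eq:dec} we get $|\cB_h(\Theta,\eta^*)|\lesssim\eps h^{l-1/2}+h^{2l+1}$. The pointwise projection estimates give $|\rho(\eta^*)|+|\rho^*(\eta)|\lesssim\eps h^l$. By \eqref{eq:rho} and \eqref{eq:dec},
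\[
|\rho^*(R)|+|\rho_1^*(W)|\lesssim\eps^2h^{-1}+\eps h^{l-1/2}.
\]
The rest of $\rho^*(W)$ is $N_+(\hat y^*,w_-)+N_-(\hat p^*,w_+)$. It is $O(\eps^2)$, since $\omega_\mp$ is exponentially large near $I_\pm$.

It remains to evaluate $\rho(\hat U^*)$. On $\Gamma_+$ both $\hat p$ and $\hat p^*$ are $O(\eps)$, so the contribution of $\Gamma_+$ is
\[
-\eps\int_{\Gamma_+}y_0\,\partial_np_0^*+\eps\int_{\Gamma_+}b\,p_1y_0^*+O(\eps^2h^{-1}).
\]
Since $p_0^*$ and $\Phi$ vanish on $\Gamma_+$, the second equation of \eqref{eq:red} gives $-b\,\partial_np_0^*=\lambda y_0^*$ there. The first term is therefore $2\eps\lambda\langle y_0,y_0^*\rangle_+$. By \eqref{eq:U1}, the second is $-\eps\lambda\langle y_0,y_0^*\rangle_+$. In the same way, $\Gamma_-$ contributes $-\eps\lambda\langle p_0,p_0^*\rangle_-+O(\eps^2h^{-1})$. By \eqref{eq:G}, $\rho(\hat U^*)=\eps(\Phi,E)+O(\eps^2h^{-1})$, and \eqref{eq:lead} follows from \eqref{eq:dual}.
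\end{proof}

\begin{corollary}\label{cor:dg}
Let $F\in\cD^2$. Suppose that some streamline through $\O_0$ has $p_0\ne0$ at its start or $y_0\ne0$ at its end. Then there is $\delta>0$ such that
\[
\|y-y_h\|_{L_2(\O_0)}\approx\|p-p_h\|_{L_2(\O_0)}\approx\eps\quad\text{for }h^{l+1/2}\le\eps\le\delta h.
\]
In particular, $\sup_{0<\eps\le h}\|U-U_h\|_{L_2(\O_0)}\approx h$ for every degree $l\ge1$.
\end{corollary}

\begin{proof}
If one component of $E$ vanished on $\O_0$, so would the other, by \eqref{eq:red}. Then $E$ would vanish on every streamline through $\O_0$, contrary to \eqref{eq:E}. For either component we can thus choose $\Phi$, nonzero only in that component, with $(\Phi,E)\ne0$. Now apply \eqref{eq:lead} and \eqref{eq:upper}.
\end{proof}

\begin{example}
Let $\O=(0,1)^2$, $\bz=(1,0)$, $\gamma=0$, $\beta=1$, $u_s=0$ and $y_d=\chi(x_2)$ with $\chi\in C_0^\infty(0,1)$. Then $y_0=\chi(x_2)\big(1-\cosh(1-x_1)/\cosh1\big)$, $p_0=-\partial_1y_0$ and
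\[
y_E=\chi(x_2)\,\frac{(\tanh1)\cosh(1-x_1)-(1-1/\cosh1)\sinh x_1}{2\cosh1}.
\]
On the line $x_1=\frac12$, the leading term of the state error is about $0.22\,\eps\chi(x_2)$. The convergence tables of \cite{LS} have $\eps=10^{-9}$ and errors above $10^{-7}$, so they cannot show a term of order $\eps$.
\end{example}

\begin{remark}
Let $\Phi$ satisfy \eqref{eq:probe}. Lemma~\ref{lem:dec} gives $\|U_h^*-U_0^*\|\lesssim\eps h^{-1/2}+h^{l+1/2}$. Together with \eqref{eq:Z}, this shows that the DG method has $\kappa\to1$ when $h^{2l+1}\ll\eps\ll h$. Its solution is asymptotically a best $L_2$ approximation. By \eqref{eq:sqrt2}, this property alone forces an interior error of order at least $\eps$ for the datum $F_\Phi$.
\end{remark}

\section{Sharpness of the Lower Bounds}\label{sec:sharp}

In this section the meshes come from uniform subdivisions of a fixed triangulation, as in \cite{LS}. Both constructions use the following device. Let $\tilde a$ be a bilinear form on a finite-dimensional Hilbert space $\cH$. Let $\tilde\bA$ be the operator on $\cH^2$ associated with $\tilde a$ through \eqref{eq:B}; it satisfies \eqref{eq:stab}. If $Q:\cH\to V_h$ is an isometry, then $Y_h=P_h=Q\cH$ and $a_h(Qv,Qw)=\tilde a(v,w)$ define a Galerkin method with
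\begin{equation}\label{eq:trans}
\cS_h=Q\tilde\bA^{-1}Q^*.
\end{equation}
Here $Q^*:L_2(\O)\to\cH$ is the adjoint of $Q$, and both act on pairs componentwise.

\subsection{An affine method of order almost two}

We add unknowns that supply the squared norm missing from the DG layer. The construction rests on the formula $\int_0^\infty\eps^2(\eps+t)^{-2}\,dt=\eps$.

\begin{theorem}\label{thm:two}
For each $\alpha\in(0,1)$ there are Galerkin methods with $Y_h=P_h\subset V_h$, independent of $\beta$ and affine with bound $O(h^{-2})$, such that
\[
\sup_{0<\eps\le h}|(\Phi,\cS F-\cS_hF)|\lesssim h^{2-\alpha}\quad\forall F\in\cD^2,\ \Phi\in C_0^\infty(\O_0)^2.
\]
The constants may depend on $\alpha$.
\end{theorem}

\begin{proof}
\emph{The method.} Choose a coarser mesh in the hierarchy with size $H\approx h^{\alpha/2}$, and an integer $M\ge1+4/\alpha$, so that $H^{M-1}\lesssim h^2$. Let $X$ be the DG space of degree $M$ on $\cT_H$. Denote its projection, DG forms and solution operator by $\pi_H$, $a_H$, $\cB_H$ and $\cS_H$. Let $Z_\pm$ be the space of traces of $X$ on $\Gamma_\pm$, with inner product $\langle\cdot,\cdot\rangle_\pm$.

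Put $t_j=h^2(1+h)^j$ and $k_j=t_{j+1}-t_j$, and let $n$ be the least integer with $t_n\ge H$. On $\cH=X\times Z_+^n\times Z_-^n$, with elements $\bm y=(y,(y_j^+),(y_j^-))$, define
\begin{align*}
\tilde a(\bm y,\bm z)=a_H(y,z)&+h^{-2}\sum_{j=0}^{n-1}\big\langle(\eps+t_j)y_j^+-\eps k_j^{1/2}y,\ z_j^+\big\rangle_+\\
&+h^{-2}\sum_{j=0}^{n-1}\big\langle y_j^-,\ (\eps+t_j)z_j^--\eps k_j^{1/2}z\big\rangle_-.
\end{align*}
The trace maps on $X$ have norm $O(H^{-1/2})$, and $\sum_jk_j\le2H$. Hence $\tilde a$ is affine with bound $O(h^{-2})$.

For $x\in X$ we have $\|x-\pi_hx\|\lesssim(h/H)^2\|x\|$. The isometric factor $Q$ in the polar decomposition of $\pi_h|_X$ therefore satisfies $\|Qx-x\|\lesssim(h/H)^2\|x\|$. Since
\[
\dim\cH\lesssim H^{-2}+(hH)^{-1}|\log h|=o(h^{-2}),
\]
we can extend $Q$ to an isometry from $\cH$ into $V_h$. This defines the method.

\emph{Elimination of the added unknowns.} Identify $X$ with the first factor of $\cH$. Then
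\[
\|Q^*F-\pi_HF\|\le\|F-Q\pi_HF\|\lesssim(h/H)^2,
\]
and likewise for $\Phi$. By \eqref{eq:trans} and \eqref{eq:stab},
\begin{equation}\label{eq:s1}
(\Phi,\cS_hF)=(\Phi,\tilde U)+O(h^2H^{-2}),
\end{equation}
where $\tilde U=(\tilde p,\tilde y)$ is the $X^2$ component of $\tilde\bA^{-1}\pi_HF$. The components of this solution in $Z_+$ satisfy
\[
(\eps+t_j)y_j^++\lambda h^2p_j^+=\eps k_j^{1/2}\tilde y|_{\Gamma_+},\qquad(\eps+t_j)p_j^+=\lambda h^2y_j^+.
\]
The equations in $Z_-$ are the same, with $p$ and $y$ exchanged and $\lambda$ replaced by $-\lambda$. Eliminating these components gives
\begin{equation}\label{eq:s2}
\cB_H(\tilde U,V)-r\,\cG(\tilde U,V)=(F,V)\quad\forall V\in X^2,\qquad r=\sum_{j=0}^{n-1}\frac{k_j\eps^2}{(\eps+t_j)^2+\lambda^2h^4}.
\end{equation}
Dropping $\lambda^2h^4$ changes $r$ by at most $\lambda^2h^4\sum_jk_jt_j^{-2}\lesssim h^2$. On $[t_j,t_{j+1}]$ the function $(\eps+t)^{-2}$ varies by a factor of at most $(1+h)^2$. Thus, for $\eps\le h$,
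\begin{equation}\label{eq:s3}
r=(1+O(h))\int_{h^2}^{t_n}\frac{\eps^2\,dt}{(\eps+t)^2}+O(h^2)=\eps+O(h^2H^{-1}).
\end{equation}

\emph{The error.} The form $\cG$ has norm $O(H^{-1})$ on $X^2$, and $r\lesssim h$. A Neumann series for \eqref{eq:s2} gives
\[
(\Phi,\tilde U)=(\Phi,\cS_HF)+r\,\cG(\cS_HF,\cS_H\Phi)+O(h^2H^{-2}).
\]
By Lemma~\ref{lem:dec} on $\cT_H$, the traces of $\cS_HF$ and $\cS_H\Phi$ differ from those of $U_0$ and $U_0^*$ by $O(h/H)$ in $L_2(\Gamma_\pm)$. Using \eqref{eq:G} and \eqref{eq:s3}, we obtain
\[
(\Phi,\tilde U)=(\Phi,\cS_HF)+\eps(\Phi,E)+O(h^2H^{-2}).
\]
By \eqref{eq:lead} on $\cT_H$, the same expression holds for $(\Phi,\cS F)$. The theorem follows from \eqref{eq:s1}, since $h^2H^{-2}\approx h^{2-\alpha}$.
\end{proof}

\subsection{A method of full order}

\begin{theorem}\label{thm:full}
There are Galerkin methods with $Y_h=P_h\subset V_h$, independent of $\beta$, such that
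\[
\sup_{0<\eps\le h}\|\cS F-\cS_hF\|_{L_2(\O_0)}\lesssim h^{l+1}\quad\forall F\in\cD^2.
\]
\end{theorem}

\begin{proof}
Let $\cH\subset L_2(\O)$ be spanned by $V_{2h}$ and the functions $c(t)s^ie^{-b(t)s}$ with $s=d_\pm/\eps$. Here $c$ is a piecewise polynomial of degree $l$ on a uniform partition of $I_\pm$ of size comparable to $h$, and $i$ runs up to the degree bound for $\Lambda_0^\pm,\dots,\Lambda_l^\pm$. Let $\Pi$ be the $L_2$ projection onto $\cH$. By \eqref{eq:exp} with $N=l$,
\begin{equation}\label{eq:f1}
\|U-\Pi U\|+\|F-\Pi F\|\lesssim h^{l+1}.
\end{equation}

The orthogonal complement of $V_{2h}$ in $\cH$ has dimension $O(h^{-1})$. The functions in $V_h$ that are orthogonal to $V_{2h}$ and vanish on $\O_0$ form a space of dimension comparable to $h^{-2}$. Hence there is an isometry $Q:\cH\to V_h$ that is the identity on $V_{2h}$ and maps the first of these spaces into the second. It satisfies $Qv=\pi_{2h}v$ on $\O_0$.

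Let $A=-\eps\Delta+L$ with Dirichlet conditions, and let $G=(A+I)^{-1}$. We have $(Gv,v)\ge\|Gv\|^2$, so $\|G\|\le1$ and $\Pi G|_{\cH}$ is invertible. Define
\[
\tilde A=(\Pi G|_{\cH})^{-1}-I,\qquad\tilde a(v,w)=(\tilde Av,w).
\]
Let $\tilde U=(\tilde p,\tilde y)$, where $\tilde y=\Pi G\Pi(A+I)y$ and $\tilde p=\Pi G^*\Pi(A^*+I)p$. Since $(A+I)y=g-\lambda p+y$ and $(A^*+I)p=f+\lambda y+p$, the bound \eqref{eq:f1} gives $\|\tilde U-U\|\lesssim h^{l+1}$. Moreover,
\[
\tilde A\tilde y+\lambda\tilde p=\Pi g+\lambda(\tilde p-\Pi p)-(\tilde y-\Pi y),
\]
and similarly for the adjoint equation. Thus $\|\tilde\bA\tilde U-F\|\lesssim h^{l+1}$.

We also have $\|Q^*F-\pi_{2h}F\|\le\|F-\pi_{2h}F\|\lesssim h^{l+1}$. By \eqref{eq:stab},
\[
\|\tilde\bA^{-1}Q^*F-U\|\lesssim h^{l+1}.
\]
On $\O_0$ we have $\cS_hF=\pi_{2h}\tilde\bA^{-1}Q^*F$. Finally, $\|U-\pi_{2h}U\|_{L_2(\O_0)}\lesssim h^{l+1}$ by \eqref{eq:exp}, because the layer terms are exponentially small on the elements meeting $\O_0$.
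\end{proof}

\begin{remark}
For $h^{l+1}\ll\eps\ll h$, this method has $e_h(\eps)=o(\eps)$. The value $\kappa\to\sqrt2$ in Theorem~\ref{thm:poly}(b) is therefore attained. For $l\ge2$ the method also shows that the order two barrier fails if the dependence on $\eps$ is unrestricted.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Weakly imposed boundary conditions reduce the pollution from order $h$ to order $\eps$, but they do not remove it. For the data in Corollary~\ref{cor:dg} and $\eps\le\delta h$, the DG method has interior error $O(h^{l+1/2})$ if and only if $\eps\lesssim h^{l+1/2}$. No change of fluxes, stabilization or boundary treatment can raise the uniform order above two, as long as the scheme remains a Galerkin method that is affine with bound $O(h^{-2})$.

Our lower bounds are for fixed $\beta$, and the datum in Section~\ref{sec:lower} may include a source in the state equation. They do not cover schemes that alter the $L_2$ terms of the optimality system, or whose discrete adjoint operator is not the transpose of the state operator.

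Two questions remain open. Theorem~\ref{thm:two} shows that the exponent in Theorem~\ref{thm:affine} is sharp for interior averages, but we have not proved the corresponding upper bound in $L_2(\O_0)$. We also do not know whether the logarithm in \eqref{eq:affine} is necessary.

\end{document}
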